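# One-Pass SVMs with Full Reprocessing Can Need Doubly Exponentially Many Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online dual solvers such as OLaRank read each example once, reoptimize over their support patterns, and forget the other examples. We study the ideal form of this scheme, which solves each round exactly before forgetting. For every large $D$, we construct a separable binary distribution in $\mathbb R^D$ on which the hard-margin version has expected test error close to one at every sample size $n$ from a constant up to $2^{2^{D/1000}}$. On the same independent examples, the batch SVM has expected error at most $D/(n+1)$. A second distribution forces an error of almost one half or more for every regularization constant. Conversely, for hard margins and separable data, $2^{2^{O(D)}}$ examples make the mean online error small. This holds for structured outputs too, provided the solver keeps at most $D$ patterns, which it always can.

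## 1 Introduction

The solution of a support vector machine is unchanged when its non-support patterns are deleted. This suggests a way to train in *one pass*: add an example, reoptimize, and delete the patterns whose coefficients vanish. The idea underlies incremental SVMs [2,3] and LaSVM [4].

Bordes, Usunier and Bottou [1] apply it to sequence labelling. Their algorithm, OLaRank, follows each new example with $n_{\mathrm R}$ *Reprocess* operations on the support patterns. On their benchmarks, one pass comes close to batch accuracy. Their regret bound depends on the norm of the comparator and gives no credit to reprocessing, and they suggest that the true regret is much smaller.

Batch training gives a natural target for such an improvement. On separable data in dimension $D$, it reaches any fixed error with $O(D)$ examples, however small the margin. We ask how close one pass comes to this guarantee when reprocessing is unlimited.

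Earlier theory of streaming SVMs concerns approximation ratios and memory [5,6]. The closest lower bounds come from linear programming, where adding a random violated constraint is dual to the Random-Edge pivoting rule. With $n$ constraints, this process takes $\Theta(\log^2 n)$ steps in the worst case in dimension two [7]. Milatz [8] proved $\Omega(\log^D n)$ in every fixed dimension $D$. Friedmann, Hansen and Zwick [9] obtained a bound that is mildly exponential in the size of the program. These bounds do not reach doubly exponential scales: for instance, $\log^D n$ drops below $n$ at $n=2^{O(D\log D)}$.

In this paper, we show that the worst-case sample complexity of one hard-margin pass with exact reprocessing is $2^{2^{\Theta(D)}}$. The lower bound (Theorem 1) uses two classes, a linear kernel and independent noiseless examples. It applies both to the final classifier and to the mean online error. The upper bound (Theorem 2) applies to the mean online error on separable data, with any output structure. To our knowledge, no doubly exponential lower bound was known for a process of this kind.

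The construction makes the support set simulate a clock. A constant number of extra coordinates raises the lifetime of the clock to the power $1.1$. We borrow the separation of scales from Klee and Minty [10], and the resetting of fast variables under random pivots from [8,9]. Repairing failures level by level is in the spirit of Gács [11].

## 2 Representation and Training

### 2.1 Large-Margin Problem

We use the formulation of [1], with a feature function $\Phi$ into $\mathbb R^D$ and finitely many classes. A vector $w$ *satisfies* the example $(p,c)$ if
$$\langle w,\Phi(p,c)-\Phi(p,\bar c)\rangle\ge\Delta(c,\bar c)\qquad\text{for all }\bar c\ne c,$$
where $\Delta(c,\bar c)>0$. Otherwise the example is a *violator* of $w$. Every misclassified example is a violator.

A distribution is *separable* if, almost surely, every finite sample is satisfied by some vector. The hard-margin solution $w(S)$ is the shortest vector that satisfies $S$. By Carathéodory's theorem, it has a dual representation with at most $D$ support patterns. Among $n+1$ examples, at most $D$ therefore violate the solution trained on the others. This gives the classical bound $D/(n+1)$ on the expected batch error.

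The binary case has $c=\pm1$, $\Phi(p,c)=cp/2$ and $\Delta=1$. It corresponds to sequences of length one, where exact and greedy inference agree. We identify an example with $z=cp$, so its constraint is $\langle w,z\rangle\ge1$. The dual maximizes $\sum_i\alpha_i-\frac12\|w\|^2$ with $w=\sum_i\alpha_iz_i$ and $0\le\alpha_i\le C$. Hard margins correspond to $C=\infty$.

### 2.2 Full Reprocessing

Section 5.1 of [1] describes the limit $n_{\mathrm R}\to\infty$ as solving the dual on the current support patterns. We study the exact version of this description.

*Full reprocessing* starts with $S=\emptyset$ and $w=0$. It ignores a new example that $w$ satisfies. Otherwise it performs an *update*: it solves the dual exactly on $S$ and the new example, and then keeps only the support patterns.

When $C=\infty$ and the dual solution is not unique, we require one with at most $D$ support patterns. Only the upper bound uses this convention.

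### 2.3 Discussion

A finite budget is already defeated by ill conditioning. Take two equally likely examples $(\pm1,\delta)$. An exact coordinate step raises $\sum\alpha_i$ by at most $1+\sum\alpha_i$. After $k$ steps, the expected hinge loss is thus at least $1-2^k\delta^2$, and $\delta$ is arbitrary. Full reprocessing removes this obstacle and isolates the cost of forgetting.

An implementation may also lose a pattern whose coefficient vanishes in the middle of a round. Our theorems make no claim about that variant.

## 3 Building Blocks

This section introduces an auxiliary model with a lexicographic objective and continuous time. Section 5 converts it into an SVM problem.

### 3.1 Systems and Runs

A *system* is a finite set of affine functions $h$ on $\mathbb R^d$, called *constraints*, that are all positive at some common point. The coordinates are divided into ordered blocks.

The *solution* $v(S)$ of a set $S$ is the point of $\{v:h(v)\ge0\ \forall h\in S\}$ that minimizes the norm of the first block, then that of the second, and so on. It exists and is unique. A constraint is *slack*, *tight* or *violated* when its value is positive, zero or negative.

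A *reduction* of $U$ is a subset $S\subseteq U$ with $v(S)=v(U)$ whose members are all tight at that point. A reduction drops every slack constraint. It keeps every *essential* constraint, meaning one whose removal from $U$ changes the solution.

Each constraint has a rate, and the constraints arrive as independent Poisson processes. A *run* starts with $S=\emptyset$ and replaces $S$ by a reduction of $S\cup\{h\}$ when $h$ arrives. At other times it may replace $S$ by a reduction of itself. These choices are arbitrary but cannot anticipate arrivals. Formally, the run is adapted to a filtration whose past is independent of future arrivals.

### 3.2 Clocks

A *clock* is a system with a coordinate $\psi$ that forms a block by itself. We also require a direction $\nu$ along which no constraint decreases, with $\psi$-coordinate one and all earlier blocks zero.

Every solution of a clock has $\psi\ge0$, since otherwise a small move along $\nu$ would improve it. The *phase* is *low* if $\psi=0$ and *high* if $\psi>0$. There are finitely many solutions, so the high values of $\psi$ are bounded away from zero.

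Fix a sufficiently large integer $x_0$. A clock has *type* $(\tau,T,\delta,\beta)$ if every run has the following two properties.

- **(C1)** With probability at least $1-\delta$, both phases occur in every interval of length $\tau$ in $[0,T]$.
- **(C2)** For each $t\in[x_0,T]$, with probability at least $1-\beta$, the phase is low at $t$ and high somewhere in $[t-x_0,t]$.

### 3.3 Restarting a Clock

In $\mathbb R^4$, let $P_0=0$ and, for $j\ge1$,
$$P_j=(1,(-1)^j,j,j^2),\qquad G_j(X)=\langle P_j,X-P_j\rangle .$$
The shortest $X$ with $G_j(X)\ge0$ is $P_j$. Moreover,
$$G_j(P_{j+1})=j+j^2(2j+1)-2>0.\tag{1}$$

An *extension* of a clock with variables $v$ has the following blocks, in order: $X\in\mathbb R^4$, a scalar $\zeta$, the blocks of $v$, and a vector $Y$. It has three kinds of constraints.

- The *inner* constraints are $h(v)+\Lambda(X_1-\zeta)$, where $h$ ranges over the original constraints and $\Lambda>\max_h|h(0)|$. They keep their rates.
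- The two *keys* are $\zeta+1\pm2X_2$. The key of stage $i\ge1$ is $\zeta+1-2(-1)^iX_2$.
- The *outer* constraints are affine functions of $X$ and $Y-M\psi\omega$, for a fixed scalar $M$ and vector $\omega$.

In both extensions below, all constraints are positive when $v=0$, $\zeta=0$, $Y$ is suitably chosen, and $X=(\xi,0,0,0)$ with $\xi$ large. The direction $(0,0,\nu,M\omega)$ then shows that the extension is a clock.

Let $X(U)$ be the shortest $X$ for which some $Y$ satisfies the outer constraints of $U$. It does not depend on $\psi$. We say that $U$ is in *stage* $i$ if $X(U)=P_i$.

**Lemma 1.** *A set in stage $i$ has a solution with $X=P_i$. Suppose that the sets reduced by a run pass through stages $0,1,2,\dots$ in order. During stage $0$, the inner constraints held form a run of the original clock. During stage $i\ge1$, none is held and $\psi=0$ until the key of that stage arrives. They then form a fresh run.*

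*Proof.* Set $X=P_i$. The keys give $\zeta=1$ if $i\ge1$ and the key of stage $i$ is present, and $\zeta=0$ otherwise. Any other key is slack. Thus $X_1-\zeta\in\{0,1\}$, and the inner constraints are feasible. The outer constraints can be met for every $v$ by translating $Y$. Hence these values of $X$ and $\zeta$ are optimal.

If $X_1-\zeta=1$, then $v=0$ and all inner constraints are slack. If $X_1=\zeta$, then $v$ is the solution of the corresponding original constraints, so a reduction restricts to a reduction of these. Finally, the key of stage $i$ is slack in stage $i-1$. It is therefore absent when stage $i$ begins, and it is essential once it arrives. ∎

When an inner run is interrupted, we continue it fictitiously on the same arrivals. By the strong Markov property, (C1) and (C2) apply to it from its starting time. They remain valid conditionally on all arrival times of keys and outer constraints, which are independent of the inner arrivals.

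## 4 Scheduling

This section builds a long-lived clock by alternating two extensions. The *counter* increases the lifetime but loses reliability. The *watchdog* restores the reliability.

Throughout, $x\ge x_0$. A probability is *negligible* if it is at most $x^{O(1)}e^{-\Omega(x)}$, with absolute constants.

### 4.1 A First Clock

**Lemma 2.** *There is a clock of type $(x_0^{30},x_0^{100},x_0^{-30},2/x_0)$.*

*Proof.* Put $x=x_0$ and $m=x^{101}$. Use scalar blocks $v_1,\dots,v_m,\psi$. The first $m$ constraints are $v_1-1$ and $v_j-2v_{j-1}+1$ for $2\le j\le m$. The $j$th has rate $1$ for odd $j$ and rate $x$ for even $j$. The last constraint is $\psi+1-2\sum_j(-1)^{j+1}v_j$, with rate $x$. Taking each coordinate large in turn makes all constraints positive, and $\nu$ is the $\psi$ axis.

When the first $j$ constraints are held, they are essential, $v_1=\dots=v_j=1$, and the other $v_l$ vanish. Of the remaining first $m$ constraints, number $j+1$ is violated and the others are slack. So $j$ increases one step at a time. For even $j$ the last constraint is slack. For odd $j$ its arrival sets $\psi=1$.

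Reaching $j=m$ by time $x^{100}$ has negligible probability, so we may treat the chain as infinite. At any given time, $j$ is then odd with probability at most $1/x$. Whatever the past, a unit interval contains both phases with probability bounded below by an absolute constant. Except with negligible probability, every interval of length $x$ in $[0,x^{100}]$ therefore contains both phases. This gives (C1) and (C2). ∎

### 4.2 The Counter

Given the constraints $G_1,\dots,G_m$ in random order, a run would skip most stages. We therefore split each $G_j$ into two halves that act on $X$ only together. The inner clock erases isolated halves, except for one half of the next constraint.

**Lemma 3.** *A clock of type $(x^{30},x^{100},x^{-30},\beta)$ has an extension of type $(x^{31},x^{110},2x^{-19},\beta+1/x)$. It adds $11$ coordinates and a total rate of at most $1/x$.*

*Proof.* Let $m=\lceil x^{11}\rceil$ and $Y\in\mathbb R^3\times\mathbb R^3$. Choose distinct angles $\varphi_1,\dots,\varphi_m\in[0,\pi]$. Place the unit vector $u_j=(1,\cos\varphi_j,\sin\varphi_j)/\sqrt2$ in the first factor for even $j$ and in the second for odd $j$. Any three of these vectors are linearly independent. For some $\sigma>0$,
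$$0\le\langle u_j,u_l\rangle\le1-\sigma\qquad(j\ne l).$$
The vector $\omega=\sqrt2(1,0,0,1,0,0)$ has $\langle u_j,\omega\rangle=1$ for all $j$.

The outer constraints are
$$A_j=\langle u_j,Y\rangle-b_j,\qquad B_j=-A_j+\theta G_j(X),$$
where
$$b_j=M\psi+2-4\big((j-1)^2-2(j-1)X_3+X_4\big).$$
Choose $\theta>0$ with $|\theta G_j(P_i)|\le1$ for all $i,j\le m$. Choose $M$ with $\sigma M\psi>4m^2+3$ at every high solution of the inner clock. Each outer constraint has rate $x^{-99}$, and each key has rate $x^{-30}$.

At $X=P_i$ we have $b_j=M\psi+2-4(j-i-1)^2$. In particular,
$$b_{i+1}=M\psi+2,\qquad b_j\le M\psi-2\quad(j\ne i+1).\tag{2}$$

**Transitions.** Consider outer constraints with at most three distinct indices. By linear independence, they restrict $X$ only through the inequalities $G_j(X)\ge0$ for which both $A_j$ and $B_j$ are present.

The *regular* sets of stage $i<m$ are $Q_i=\{A_i,B_i\}$, with $Q_0=\emptyset$, and $Q_i^+=Q_i\cup\{A_{i+1}\}$. Their solutions have $Y=b_iu_i$ and $Y=b_iu_i+b_{i+1}u_{i+1}$, where the term $b_iu_i$ is omitted for $i=0$. We say that $Q_i$ *awaits* $A_{i+1}$ and that $Q_i^+$ awaits $B_{i+1}$. Any other outer constraint outside the regular set is a *stray*. We establish three facts.

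*(a) A regular set with at most one stray is in stage $i$, and its members are essential for every $\psi\ge0$.*

For $i\ge1$, removing $A_i$ or $B_i$ gives $X=0$. Now remove $A_{i+1}$ from $Q_i^+$. In the factor containing $u_{i+1}$, the component of $Y$ becomes zero, or $\max(b_j,0)u_j$ for a stray $A_j$, or a nonpositive multiple of $u_j$ for a stray $B_j$. By (2), each possibility violates $A_{i+1}$.

*(b) A single stray has been dropped once both phases have occurred.*

Evaluate the stray at the solution of the regular set. A stray $A_j$ has $j\notin\{i,i+1\}$. In the low phase it is slack, because
$$\langle u_j,Y\rangle\ge-2(1-\sigma)>-2\ge b_j .$$
For a stray $B_j$, at most one term of $Y$ contributes to $\langle u_j,Y\rangle$, and its index differs from $j$. In the high phase $B_j$ is slack, because
$$\langle u_j,Y\rangle\le(1-\sigma)(M\psi+2)<M\psi-4m^2-1\le b_j+\theta G_j(P_i).$$

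*(c) If no stray is held, the awaited constraint takes $Q_i$ to $Q_i^+$, and takes $Q_i^+$ to $Q_{i+1}$ with at most one stray.*

The first claim follows from (a). For the second, (1) shows that the new solution has $X=P_{i+1}$, and both $A_{i+1}$ and $B_{i+1}$ are essential. If $i\ge1$, then $A_i+B_i=\theta G_i(P_{i+1})>0$, so at most one of the old pair survives.

**Timing.** Define *planned* stages from the outer arrivals alone. Stage $i$ ends at the first arrival of $B_{i+1}$ that follows an arrival of $A_{i+1}$ within the stage. The durations are independent sums of two exponential variables of mean $x^{99}$. Except with negligible probability:

- each of the stages $0,\dots,m-1$ lasts at most $x^{100}$;
- together they last more than $x^{110}$, which is at most half their mean;
- each key arrives within $x^{31}/3$ of the start of its stage.

The total outer rate is at most $3x^{-88}$. Hence, except with probability $9x^{-35}$, the outer arrivals in $[0,x^{110}]$ are more than $x^{31}$ apart.

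At most $m$ inner runs start while the plan is followed, and each fails (C1) with probability at most $x^{-30}$. All these exceptions together have probability at most $2x^{-19}$. Assume that none occurs.

Within time $x^{31}/3+x^{30}$ of an outer arrival, an inner run displays both phases. By (b), no stray remains at the next outer arrival. By (a), (c) and induction on the arrivals, the run follows the plan up to time $x^{110}$. Every interval of length $x^{31}$ then contains an uninterrupted piece of an inner run of length $x^{30}$. This proves (C1).

For (C2), fix $t\in[x_0,x^{110}]$ and condition on the outer and key arrivals. Except with probability $6x^{-57}$, no outer constraint arrives in $[t-2x^{31},t]$. The inner run planned for time $t$ then has an age in $[x_0,x^{100}]$, fixed by the conditioning. Applying (C2) to it gives a total failure probability of at most $\beta+2x^{-19}+6x^{-57}$. ∎

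### 4.3 The Watchdog

The second extension restarts the inner clock once if it stalls. It assumes nothing about the behaviour of a failed clock beyond $\psi\ge0$.

**Lemma 4.** *A clock of type $(x^{31},x^{110},2x^{-19},\beta)$ has an extension of type $(x^{33},x^{110},x^{-33},\beta+1/x)$. It adds $104$ coordinates and a total rate of at most $1/x$.*

*Proof.* Let $q=100$, $Y\in\mathbb R^{q-1}$ and $\omega=(1,\dots,1)$. Choose $M$ with $M\psi>q$ at every high inner solution. Write $Y_0=M\psi$ and $Y_q=M\psi-q+G_1(X)/4$. The outer constraints are
$$W_r=Y_r-Y_{r-1}+1,\qquad r=1,\dots,q.$$
They and the keys each have rate $x^{-32}$.

The $W_r$ sum to $G_1(X)/4$, and a proper subset does not restrict $X$. The run is therefore in stage $0$ until all $q$ are present. They are then essential, and stage $1$ lasts forever. In stage $0$ we have $Y_q=M\psi-q-1$.

**High phase.** Suppose that the outer constraints held are $W_1,\dots,W_a$, with $0\le a<q$. Then $Y_r=M\psi-r$ for $r\le a$, and the other coordinates of $Y$ vanish. The held constraints are essential, $W_{a+1}$ is violated, and the rest are slack. When the phase becomes low, $Y=0$ makes all the held ones slack.

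**Low phase.** Suppose that they are $W_{a+1},\dots,W_q$, with $1\le a\le q$. Then $Y_r=-r-1$ for $r\ge a$, and the other coordinates vanish. The held constraints are essential, $W_a$ is violated, and the rest are slack. When the phase becomes high, $Y=0$ makes all the held ones slack.

Thus stage $1$ begins exactly when the arrivals within a single phase contain all the $W_r$ in order. The order is increasing in a high phase and decreasing in a low phase.

**Timing.** The probability that such an ordered sequence starts by time $x^{110}$ and spans at most $x^{31}$ is at most
$$2x^{110}\cdot x^{-32}\cdot x^{-(q-1)}=2x^{-21}.$$
Otherwise, stage $1$ can begin by time $x^{110}$ only if the first inner run fails (C1). So it begins by then with probability at most $3x^{-19}$, which proves (C2).

The probability that a second inner run starts by time $x^{110}$ and fails (C1) is at most $6x^{-38}$. Put $\ell=x^{33}/(q+3)$. Except with negligible probability, every interval of length $\ell$ in $[0,x^{110}]$ contains an arrival of each key and each $W_r$.

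Outside these exceptions, suppose that the phase is constant on an interval of length $x^{33}$. After time $q\ell$ in this interval, stage $1$ has begun. After another $\ell$, the second inner run has started. It displays both phases in the time that remains, a contradiction. This proves (C1). ∎

### 4.4 Iteration

**Proposition 1.** *There are $d_0$ and $\bar R$, depending only on $x_0$, such that for every $k$ some clock of dimension $d_0+115k$ and total rate in $[1,\bar R]$ satisfies (C2) with $\beta=6/x_0$ and $T\ge2^{1.1^k}$.*

*Proof.* Lemmas 3 and 4 together replace $x$ by $x^{1.1}$ in the parameters $(x^{30},x^{100},x^{-30})$. They add at most $2/x$ to $\beta$ and to the total rate. Start from Lemma 2 and iterate with $x_k=x_0^{1.1^k}\ge2^kx_0$. The additions sum to at most $4/x_0$. ∎

## 5 Theoretical Analysis

This section turns the clock into a distribution of examples and then proves the converse bound.

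### 5.1 Lower Bound

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are $n_0$ and $D_0$ such that the following holds for all $D\ge D_0$, with $N=2^{2^{D/1000}}$.*

1. *On some finitely supported separable binary distribution in $\mathbb R^D$, full reprocessing with $C=\infty$ has expected test error at least $1-\varepsilon$ after $n$ independent examples, for every $n_0\le n\le N$.*
2. *On another such distribution, it has expected test error at least $\frac12-\varepsilon$ for every $C\in(0,\infty]$ and every $n_0\le n\le N$.*

We first replace the lexicographic objective by a Euclidean one.

**Lemma 5.** *For any system and any tolerance, there are positive block weights such that, for every $S$, the feasible point of least weighted norm is within that tolerance of $v(S)$.*

*Proof.* We prove this for any finite family of nonempty polyhedra, by induction on the number of blocks. Let $f$ be the squared norm of the first block. In each polyhedron, the minimizers of $f$ form a polyhedron on which that block is constant. Choose by induction a weighted squared norm $f'$ of the other blocks for these smaller polyhedra, and let $v^*$ be its minimizer on one of them.

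The minimizer $v_\eta$ of $f+\eta f'$ on the original polyhedron satisfies $f'(v_\eta)\le f'(v^*)$ and $f(v_\eta)\le f(v^*)+\eta f'(v^*)$. It is therefore bounded, and its only limit point as $\eta\to0$ is $v^*$. ∎

We also use a stability property. A system has finitely many subsets. If its constraints and solutions are perturbed slightly, distinct solutions stay distinct and slack constraints stay slack. Every reduction for the perturbed problem is then a reduction for the original one.

*Proof of Theorem 1.* Let $\mu=\varepsilon/7$ and $x_0\ge6/\mu$. Take a clock from Proposition 1, with total rate $R$. Choose $M$ with $M\psi\ge3$ at its high solutions. Put
$$s=\lceil\bar Rx_0/\mu^2\rceil,\qquad J=\lceil s/\mu\rceil .$$

**Margin constraints.** Add a new first block $v_0$ and the *unit* constraint $v_0\ge1$. Replace each $h$ by the linear form $h^*=h(v)+h(0)(v_0-1)$. A set containing the unit constraint has solution $(1,v(S))$, and any other set has solution $0$. So the unit constraint is never dropped.

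Apply Lemma 5. Then increase every right-hand side by a small generic positive amount. The solutions move continuously, because the constraints are strictly feasible. By stability, once the unit constraint is held, the reductions of this Euclidean problem give reductions of the clock.

These reductions are unique. Indeed, by Carathéodory's theorem, the solution of $U$ is the least-norm solution of the equations of some linearly independent $I\subseteq U$. It depends only on the right-hand sides in $I$, so by genericity no other constraint is tight. The same argument applied to a reduction shows that it contains all tight constraints. It therefore equals $I$.

**Probes.** Treat all the coordinates so far as one block, with its weighted norm. Add a second block $y\in\mathbb R^J$ and the *probes*
$$y_l+M\psi-v_0\ge1,\qquad l=1,\dots,J.$$
Probes do not affect the first block. Suppose that the unit constraint is held. In a high phase, all probes are slack. In a low phase, a probe that is not held has $y_l=0$, and its left-hand side is close to $-1$.

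Apply Lemma 5 again, rescale the coordinates to absorb the weights, and divide each constraint by its right-hand side. All constraints now have the form $\langle w,z\rangle\ge1$, and they are jointly feasible. Each round of full reprocessing is a reduction. By stability, the non-probe constraints follow the unique reductions above. Moreover, high phases drop all probes, and in low phases every probe not held is misclassified.

**The distribution.** Give the unit example probability $\mu$. Give the clock examples total probability $\mu^2$, in proportion to their rates. Divide the rest equally among the probes.

Let $\Sigma_j$ be the clock set obtained by processing the unit example and then the first $j$ clock examples. By uniqueness, it depends only on that sequence. Presented at the times of a rate-$R$ Poisson process, these sets form a run.

Fix $s\le n\le T$. Let $N_1,N_2$ be independent Poisson variables with means $(n-s)\mu^2$ and $s\mu^2$. Apply (C2) at time $n\mu^2/R$, noting that $s\mu^2/R\ge x_0$. With probability at least $1-\mu$,
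$$\Sigma_{N_1+N_2}\text{ is low, and one of }\Sigma_{N_1},\dots,\Sigma_{N_1+N_2}\text{ is high.}\tag{3}$$

The actual numbers of clock examples in the first $n-s$ and the last $s$ positions are independent binomials. They are also independent of the sequence of clock examples. The total variation distance between $\mathrm{Bin}(r,p)$ and $\mathrm{Poisson}(rp)$ is at most $p$ [12]. So (3) holds for the actual counts with probability at least $1-\mu-2\mu^2$. The unit example precedes all clock examples with probability at least $1-\mu$.

When both events hold, the phase is low at time $n$, and no probe was held at some time in $[n-s,n]$. At least $J-s$ probes are then misclassified. The expected error is at least
$$(1-2\mu-2\mu^2)(1-\mu-\mu^2)(1-\mu)\ge1-\varepsilon .$$

The dimension is $115k$ plus a constant depending on $\varepsilon$. Take the largest $k$ that leaves two of the $D$ coordinates unused. Since $115/\log_21.1<840$, we have $T\ge N$ for large $D$. This proves part 1.

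**All values of $C$.** For the distribution just built, choose $C_0>\max_S\|w(S)\|^2$. Hard-margin dual solutions satisfy $\sum\alpha_i=\|w\|^2$. For $C\ge C_0$, the algorithm therefore behaves as it does for $C=\infty$.

On the two unused coordinates, take the example $\kappa(1,0)$ with probability $1-\varepsilon$ and $\kappa(-N,1)$ with probability $\varepsilon$. Choose $\kappa>0$ with $C_0N\kappa^2(N^2+1)<1$. This distribution is separable. For $C<C_0$ and $n\le N$, all its margins stay below one, so every example is kept with coefficient $C$. Once the second example has appeared, the first is misclassified.

Mix the two distributions equally. The dual splits across the two orthogonal subspaces. For $n_0$ large enough, each of the following has probability at least $1-\varepsilon$: the first distribution has supplied $s$ examples, and $\kappa(-N,1)$ has appeared. In either range of $C$, the expected error is at least $(1-\varepsilon)^2/2$. ∎

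### 5.2 Upper Bound

**Theorem 2.** *Consider any separable distribution with features in $\mathbb R^D$. Let $n\ge2$ and $\lambda=\lceil100D\log_2n\rceil$. With probability at least $1-1/n$, full reprocessing with $C=\infty$ and at most $D$ support patterns makes at most $\lambda^{18^D}$ updates on $n$ independent examples.*

*Proof.* Put $M_k=\lambda^{18^k}$. We identify examples with their positions, and a *window* is an interval of positions in $[1,n]$. We define two likely events and then argue deterministically.

**First event.** For every set $B$ of at most $D$ positions and all windows $I,I'$ of equal length, if $w(B)$ has no violator in $I$, then it has fewer than $\lambda$ in $I'$.

To bound the failure probability, fix $B,I,I'$ and condition on the examples in $B$. The others are violators independently, with some probability $p$. By the exponential Markov inequality, failure has probability at most
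$$(1-p)^{|I\setminus B|}\,(1+p)^{|I'\setminus I|}\,2^{-\lambda}\le2^{D-\lambda}.$$
There are at most $(n+1)^Dn^3$ choices, so the total is at most $1/(2n)$.

**Candidates.** Fix $1\le k\le D$, a set $F$ of $D-k$ positions, and an integer $1\le g\le n$. Write $M=M_{k-1}$ and consider a window of length $8Mg$.

For a power of two $\gamma<2g$ and $1\le j\le k$, let $I_j$ consist of the last $4M_{k-j}\gamma$ positions of the window, and put $m_j=4\lambda M_{k-j}$. A vector is a *candidate* of the window if, for some $\gamma$:

- it equals $w(F\cup\{h_1,\dots,h_{k'}\})$ with $k'\le k$ and $h_j\in I_j$;
- it has fewer than $m_j$ violators in $I_j$, for every $j\le k$.

We count candidates by the method of Clarkson and Shor [13]. Fix $\gamma$. Independently for each $j$, sample each position of $I_j$ with probability $1/m_j$. A given candidate is the solution of $F$ and these samples whenever its $h_j$ are selected and none of its violators is. This has probability at least $\prod_j(em_j)^{-1}$, and these events are disjoint for distinct candidates.

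There are at most $M$ values of $\gamma$, and $em_j\le M_{k-j}^3$. So a window has at most
$$M\prod_{i<k}M_i^3\le M^{1+54/17}\le M^5$$
candidates.

**Second event.** For no choice of $k,F,g$ are there $\ell=M^{13}$ disjoint windows of length $8Mg$, all avoiding $F$, such that:

- their right ends are multiples of $\lceil g/M^2\rceil$, with consecutive ends at most $4M^4g$ apart;
- they have candidates whose norms strictly increase from left to right.

For fixed $k,F,g$, there are at most $nM^{7\ell}$ placements of the windows. Given the examples in $F$, the contents of the windows are exchangeable. Each selection of one candidate per window is strictly increasing in at most one of the $\ell!$ orders. The failure probability is thus at most
$$Dn^{D+2}\,\frac{M^{12\ell}}{\ell!}\le Dn^{D+2}(e/M)^\ell\le\frac1{2n}.$$

**Induction.** Assume both events. Let update $i$ occur at position $t_i$ and produce the *state* $S_i$, with solution $w_i$. The norms $\|w_i\|$ strictly increase. The *duration* of the state is $g_i=t_{i+1}-t_i$, where the last state ends at $n+1$. The vector $w_i$ has no violator in $[t_i,t_{i+1})$.

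We claim that at most $M_k$ consecutive states can share $D-k$ patterns. The case $k=D$ is the theorem. The case $k=0$ holds because $D$ shared patterns determine the state.

Let $k\ge1$ and $M=M_{k-1}$. Consider a stretch of states that share a set $F$ of size $D-k$. If states $i-M,\dots,i$ lie in this stretch, then

> $(\ast)$ the $j$th oldest member of $S_i\setminus F$ entered after update $i-M_{k-j}$.

Otherwise, $M_{k-j}+1$ consecutive states would share $D-k+j$ patterns.

Cut the stretch into *epochs*, starting a new one whenever $\lfloor\log_2g_i\rfloor$ sets a record. There are at most $M$ epochs. Fix one, with first state $a$, and put $g=g_a$. All its durations are below $2g$. It suffices to show that it has at most $M^{17}$ states. All states considered below follow $a$ in this epoch.

*Any $M^2$ consecutive states have total duration above $g$.* Each state has larger norm than $w_a$, so it contains a violator of $w_a$, necessarily outside $F$. By $(\ast)$, every $M$ consecutive updates bring such a violator. Hence $M^2$ updates bring at least $\lambda$ of them. By the first event, these do not fit in a window of length $g$.

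*Any $2M^2$ consecutive states include a state $i$ with $g_i\ge g/M^2$ and $g_{i-l}\le2g_i$ for $1\le l\le M$.* Start from a state in the second half with duration at least $g/M^2$. While one of its $M$ predecessors lasts more than twice as long, move to that predecessor. There are at most $\log_2n$ moves, so the search stays among the given states.

For such a state $i$, choose a multiple $t$ of $\lceil g/M^2\rceil$ in $[t_i,t_{i+1})$ and a power of two $\gamma\in(g_i/2,g_i]$. Consider the window of length $8Mg$ ending at $t$, provided it lies in $[1,n]$. By $(\ast)$, the $j$th oldest member of $S_i\setminus F$ lies in $I_j$. By the first event, $w_i$ has fewer than $m_j$ violators in $I_j$. So $w_i$ is a candidate of this window.

Suppose now that the epoch has more than $M^{17}$ states. Form $M^{13}$ consecutive groups of $M^4$ states after $a$. In each group, choose a state as above among the last $2M^2$. The first $8M^3$ states of the group last more than $8Mg$, so the associated window lies within the time span of the group.

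These windows are therefore disjoint and avoid $F$. Consecutive ends are at most $4M^4g$ apart, and the chosen candidates have strictly increasing norms. This contradicts the second event. ∎

**Interpretation.** Let $n^*(D,\varepsilon)$ be the least sample size from which the expected fraction of online mistakes of hard-margin full reprocessing stays at most $\varepsilon$, for every separable distribution. Mistakes cause updates, so Theorem 2 bounds this fraction by $(\lambda^{18^D}+1)/n$. For large $D$, this is at most $2/\sqrt n$ whenever $n\ge2^{19^D}$. Together with Theorem 1, this gives, for every fixed $\varepsilon\in(0,1)$ and all large $D$,
$$2^{2^{D/1000}}\le n^*(D,\varepsilon)\le2^{19^D}.$$
In particular, no mistake bound of the form $2^{\mathrm{poly}(D)}(\log n)^{\mathrm{poly}(D)}$ holds.

The margins in our construction are extremely small, so the result is consistent with the regret bound and the experiments of [1]. It shows the price of replacing the norm in that bound by the dimension.

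## 6 Conclusion

On separable data, one hard-margin pass with exact reprocessing has an online error guarantee that does not depend on the margin. The worst-case number of examples it needs is doubly exponential in the dimension, whereas batch training needs a linear number. Since every round is solved exactly, the whole gap comes from discarding non-support patterns. Tuning $C$ does not remove it. A proof that this scheme matches batch accuracy must therefore assume more about the data than independence, separability and moderate dimension.
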